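\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[scale=0.75]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\A}{\boldsymbol{\mathcal{A}}}
\newcommand{\U}{\boldsymbol{U}}
\newcommand{\V}{\boldsymbol{V}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\UN}{\mathcal{U}_n}
\newcommand{\T}{{\sf T}}
\newcommand{\HH}{{\sf H}}
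\newcommand{\dR}{\partial_{\mathcal R}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Jacobi-Type Algorithms Converging to Pairwise Maximizers]
{Jacobi-Type Algorithms Converging to Pairwise Maximizers for Robust
Approximate Diagonalization of Cumulant Tensors of Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{independent component analysis, Jacobi-type algorithms, cumulant tensors, directional stationarity, global convergence}
\subjclass[2020]{15A69, 49J52, 65K10, 90C26}

\begin{abstract}
Maximizing the $\ell_1$-norm of the diagonal of a cumulant tensor over the
orthogonal or unitary group is a nonsmooth formulation of independent component
analysis. Li, Cai, Ding and Usevich proved that their Jacobi-SubG algorithm for
this problem converges. They assume a nonvanishing initial diagonal,
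subgradient-based pair selection, and an ascent estimate for the subproblem
solver, which they verify in orders three and four. Their theorem does not
describe the limit, and we show that the objective can be strictly increasing
there. We replace their refinement step by a closed-form safeguard and prove
convergence, with an explicit polynomial rate, for every tensor of order at least
three, every starting point and every subproblem solver. The pairs may be
selected cyclically, at random, or by subgradients. If no pair is abandoned, the
limit is directionally stationary. With exact Jacobi rotations as candidates and
a slowly vanishing safeguard parameter, the limit is a global maximizer in every
rotation plane. For almost every tensor the safeguard then intervenes only
finitely often, and the convergence is linear.
\end{abstract}

\maketitle

\section{Introduction}

Let $\KK$ be $\RR$ or $\CC$, let $n\geq2$, $d\geq3$ and $0\leq r\leq d$, and let
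$\A\in\KK^{n\times\cdots\times n}$ be a tensor of order $d$. It defines the form
\begin{equation}\label{eq:form}
P(\uu)=\A\bullet_1\uu^\HH\cdots\bullet_r\uu^\HH
\bullet_{r+1}\uu^\T\cdots\bullet_d\uu^\T,\qquad \uu\in\KK^n .
\end{equation}
The \emph{robust approximate diagonalization} problem is
\begin{equation}\label{eq:problem}
\max_{\U\in\UN} f(\U)=\sum_{p=1}^n|g_p(\U)|,\qquad g_p(\U)=P(\uu_p),
\end{equation}
where $\uu_1,\ldots,\uu_n$ are the columns of $\U$, and $\UN$ is the unitary
group, or the orthogonal group if $\KK=\RR$. In \emph{independent component
analysis} (ICA), $\A$ is a cumulant tensor of the whitened observations and
$g_p(\U)$ is a cumulant of the $p$th estimated source. The choices $(d,r)=(4,2)$
and $(3,1)$ give the absolute kurtosis and absolute skewness contrasts
\cite{CJ,Moreau}.

Jacobi-type methods improve $\U$ by rotating two columns at a time. For smooth
contrasts, convergence of the whole sequence of iterates has been studied with
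gradient-based pair selection \cite{LUC,ULC}, and with cyclic selection and a
fixed proximal term \cite{LUC}. For \eqref{eq:problem}, Ge and Ma \cite{GM}
solved the real fourth-order plane subproblem, and Li and Yang \cite{LY} proposed
a proximal alternating method for a related joint model. The closest result is
due to Li, Cai, Ding and Usevich \cite[Theorem~3.4]{LCDU}. Their Jacobi-SubG
algorithm selects a pair, generates a candidate rotation, and shortens it if it
would annihilate a diagonal entry. They prove that the iterates converge to some
point of $\UN$ under three hypotheses:
\begin{itemize}
\item[(H1)] $g_p(\U_0)\neq0$ for all $p$;
\item[(H2)] each selected pair carries a fixed fraction of the Riemannian subgradient;
\item[(H3)] the candidates satisfy a uniform sufficient-ascent estimate.
\end{itemize}
They construct solvers satisfying (H3) for $d=3$ and $d=4$, using an exact oracle
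in the complex fourth-order case. As they point out in \cite[Sec.~6.1]{LCDU},
(H2) excludes the cyclic and batched variants used in their experiments. Their
theorem gives no rate and no optimality property of the limit.

Strong forms of stationarity have been studied in difference-of-convex
programming. Pang, Razaviyayn and Alvarado \cite{PRA} obtain directionally
stationary accumulation points by examining the nearly active pieces of a finite
maximum. Le Thi, Huynh and Pham Dinh \cite[Theorem~3.3]{LHP} prove convergence of
the whole sequence for a method of this kind. They update all variables at once
and require finitely many smooth pieces, whereas a complex modulus is a maximum
over a continuum. Yuan's coordinate method \cite{YuanDC} solves proximal
subproblems globally, and its linear rate assumes an error bound. The block
methods of \cite{XY,YuanOBCD} require the nonsmooth term to be separable in the
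coordinates.

In this paper, we keep the structure of Jacobi-SubG and change its refinement
step. The new step compares the candidate with five explicit trial rotations,
called \emph{probes}, and we call the resulting algorithm Jacobi-Probe. Our
contributions are the following.
\begin{itemize}
\item We prove that the iterates have finite length and converge to a critical
point at an explicit polynomial rate (Theorem~\ref{thm:main}). This holds for
every tensor of every order $d\geq3$. Hypotheses (H1) and (H3) are removed, and
(H2) is weakened to include cyclic, batched and random orders.

\item We identify the limit. It is directionally stationary if every pair is
selected infinitely often. With a slowly vanishing safeguard parameter and
suitable candidates, \emph{no plane rotation of any angle improves it}. Such
candidates are available without an oracle for every $d$. By contrast,
Jacobi-SubG can converge, from an open set of starting points, to a point where
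$f$ is strictly increasing (Proposition~\ref{prop:example}). So some change to
that algorithm is necessary for these conclusions.

\item For almost every tensor, we show that with a vanishing parameter the exact
Jacobi rotations are accepted at all but finitely many steps, and that the
convergence is linear from every starting point (Theorem~\ref{thm:generic}).
\end{itemize}

The difficulty with a cyclic order is that the phase of a small entry $g_p$ can
jump during a sweep. Different pairs then see different smooth pieces of $f$. The
probes force an inequality of Glaeser's type \cite{Glaeser}, which bounds the
derivative of $g_p$ in terms of $|g_p|^{1/2}$. We deduce that $g_p/|g_p|^{1/2}$
obeys a Lipschitz-type bound along the iterates, and this controls the effect of
the jumps. Looking across a nearby kink is in the spirit of \cite{PRA}. In using
a polynomial Lagrangian for explicit rates and generic nondegeneracy for linear
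rates, we follow Hu and Ye \cite{HY}, who treated a smooth tensor problem.

Section~\ref{sec:prelim} collects notation and a {\L}ojasiewicz inequality.
Section~\ref{sec:alg} states the algorithm and the convergence theorems, which
rest on the estimates of Sections~\ref{sec:window} and~\ref{sec:generic}.
Section~\ref{sec:sub} discusses the subproblems and the limits of Jacobi-SubG,
and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Riemannian subdifferential}
All differentials are taken over $\RR$. Scalars and matrices carry the inner
products $\Re(\bar ab)$ and $\Re\operatorname{tr}(\bs X^\HH\bs Y)$, and a star
denotes the adjoint of a real-linear map. Fix $L>0$ with $L\geq d^2\|\A\|_F$. By
multilinearity, for $\|\uu\|\leq1$,
\begin{equation}\label{eq:DP}
|DP(\uu)[\vv]|\leq d\|\A\|_F\|\vv\|,\qquad
|D^2P(\uu)[\vv,\ww]|\leq d(d-1)\|\A\|_F\|\vv\|\|\ww\|.
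\end{equation}

For $i<j$ and $z\in\KK$, let
$\bs\Omega_{ij}(z)=\bar z\bs e_j\bs e_i^\T-z\bs e_i\bs e_j^\T$ and
$\G_{ij}(z)=\exp\bs\Omega_{ij}(z)$. If $z=\theta\omega$ with $\theta\in\RR$ and
$|\omega|=1$, then $\U\G_{ij}(z)$ arises from $\U$ by the substitution
\[
\uu_i\mapsto\cos\theta\,\uu_i+\bar\omega\sin\theta\,\uu_j,\qquad
\uu_j\mapsto\cos\theta\,\uu_j-\omega\sin\theta\,\uu_i .
\]
Each column moves by at most $|z|$. The objective is invariant under
permutations and unimodular scalings of the columns. Hence
$f(\U\G_{ij}(\theta\omega))$ has period $\pi/2$ in $\theta$, and every value
attainable by a unitary transformation of the columns $i,j$ is attained with
$|z|\leq\pi/4$.

The differentials at $z=0$ of $g_i(\U\G_{ij}(z))$ and $g_j(\U\G_{ij}(z))$ are the
real-linear maps
\[
J_{ij}(\U)z=DP(\uu_i)[\bar z\uu_j],\qquad J_{ji}(\U)z=-DP(\uu_j)[z\uu_i].
\]
Along a unit-speed great circle $\uu(t)$, the second derivative of $P$ is
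$D^2P(\uu)[\dot\uu,\dot\uu]-DP(\uu)[\uu]$, of modulus at most $L$. Thus
\eqref{eq:DP} gives, for $\{p,q\}=\{i,j\}$ and $\U,\V\in\UN$,
\begin{align}
|g_p(\U\G_{ij}(z))-g_p(\U)-J_{pq}(\U)z|&\leq\tfrac L2|z|^2,\label{eq:taylor}\\
\|J_{pq}(\U)-J_{pq}(\V)\|&\leq L\max_l\|\uu_l-\vv_l\|,\label{eq:lipJ}
\end{align}
where $\|J\|$ is the operator norm. Define
\[
\mathcal S(\U)=\{\alpha\in\KK^n:\ |\alpha_p|\leq1,\ g_p(\U)=|g_p(\U)|\alpha_p
\text{ for all }p\},\qquad
F_\alpha=\sum_{p=1}^n\Re(\bar\alpha_pg_p).
\]
The graph of $\mathcal S$ is compact. For $\alpha\in\mathcal S(\U)$ we have
$F_\alpha\leq f$, with equality at $\U$. By \cite[Sec.~2.1]{LCDU}, the Riemannian
subdifferential of $f$ is
\[
\dR f(\U)=\{\grad F_\alpha(\U):\alpha\in\mathcal S(\U)\}.
\]
The gradient of $z\mapsto F_\alpha(\U\G_{ij}(z))$ at $0$ is
$\xi_{ij}(\U,\alpha)=J_{ij}(\U)^*\alpha_i+J_{ji}(\U)^*\alpha_j$. As in
\cite[Appendix~A]{LCDU},
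\begin{equation}\label{eq:blocks}
\|\grad F_\alpha(\U)\|_F^2=\frac12\sum_{i<j}|\xi_{ij}(\U,\alpha)|^2,
\qquad\alpha\in\mathcal S(\U).
\end{equation}
Indeed, the tangent space is the orthogonal sum of the spaces
$\{\U\bs\Omega_{ij}(z):z\in\KK\}$, where $\|\U\bs\Omega_{ij}(z)\|_F^2=2|z|^2$,
and, if $\KK=\CC$, of the directions that change the phases of the columns. In
the latter directions the derivative of $g_p$ is a real multiple of
$\mathrm ig_p$, so that of $F_\alpha$ is zero.

\begin{definition}
A point $\U\in\UN$ is \emph{critical} if $\bs0\in\dR f(\U)$, and
\emph{directionally stationary} if $\dR f(\U)=\{\bs0\}$. It is a \emph{pairwise
maximizer} if $f(\U\G_{ij}(z))\leq f(\U)$ for all $i<j$ and all $z\in\KK$.
\end{definition}

The directional derivative of $f$ is the support function of $\dR f(\U)$. So
directional stationarity means that no tangent direction has a positive
directional derivative. A pairwise maximizer is directionally stationary: for
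each $\alpha\in\mathcal S(\U)$, the point $z=0$ maximizes
$F_\alpha(\U\G_{ij}(z))$, so every term in \eqref{eq:blocks} vanishes.

\subsection{The {\L}ojasiewicz gradient inequality}
We use the following theorem of D'Acunto and Kurdyka \cite{DK}. If $Q$ is a real
polynomial of degree $D\geq2$ in $N$ variables with $Q(x_0)=0$ and
$\nabla Q(x_0)=0$, then there is $c>0$ such that
$\|\nabla Q\|\geq c|Q|^{1-1/(D(3D-3)^{N-1})}$ near $x_0$. Throughout the paper,
\[
R=(d+1)(3d)^{3n^2+4n-1}.
\]

\begin{lemma}\label{lem:loj}
For each $f_*\in\RR$ there are $c,\eta>0$ such that
\[
\dist(\bs0,\dR f(\U))\geq c\,|f(\U)-f_*|^{1-1/R}
\]
for all $\U\in\UN$ with $|f(\U)-f_*|\leq\eta$.
\end{lemma}

\begin{proof}
For $\bs X\in\KK^{n\times n}$, $\alpha\in\KK^n$, $\beta,\lambda\in\RR^n$ and
Hermitian $\bs\Lambda\in\KK^{n\times n}$, put
\[
\mathcal L=F_\alpha(\bs X)-\frac12\langle\bs\Lambda,\bs X^\HH\bs X-\bs I\rangle
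-\frac12\sum_{p=1}^n\lambda_p\bigl(|\alpha_p|^2+\beta_p^2-1\bigr).
\]
This is a polynomial of degree between $3$ and $d+1$ in at most $3n^2+4n$ real
variables. Lift each pair $(\U,\alpha)$ with $\alpha\in\mathcal S(\U)$ by taking
$\bs X=\U$, $\beta_p=(1-|\alpha_p|^2)^{1/2}$, $\lambda_p=|g_p(\U)|$, and
$\bs\Lambda$ equal to the Hermitian part of $\U^\HH\nabla F_\alpha(\U)$. At the
lift, $\mathcal L=f(\U)$ and
$\nabla_{\bs X}\mathcal L=\nabla F_\alpha(\U)-\U\bs\Lambda=\grad F_\alpha(\U)$.
The other partial gradients vanish, because the constraints hold,
$g_p(\U)=\lambda_p\alpha_p$, and $\lambda_p\beta_p=0$.

The lifts form a compact set $K$. Each point of $K\cap\{\mathcal L=f_*\}$ has an
open neighborhood on which $\|\nabla\mathcal L\|\geq c|\mathcal L-f_*|^{1-1/R}$
for some $c>0$. This follows from \cite{DK} if $\nabla\mathcal L$ vanishes at the
point, and from continuity otherwise. Finitely many such neighborhoods cover
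$K\cap\{\mathcal L=f_*\}$. On the rest of $K$, the function $|\mathcal L-f_*|$ is
bounded away from zero.
\end{proof}

\section{Probe-based Jacobi-type algorithms}\label{sec:alg}

This section presents the algorithm and the main results. Their proofs are given
in Appendix~\ref{app}.

\subsection{Jacobi-Probe algorithm}
Suppose that step $k$ selects the pair $(i,j)=(i_k,j_k)$, and let
\[
h_k(z)=f(\U_{k-1}\G_{ij}(z)).
\]
A \emph{Jacobi rotation} is a global maximizer $z$ of $h_k$ with $|z|\leq\pi/4$.
Let $\widehat\alpha(\U)$ be the element of $\mathcal S(\U)$ with
$\widehat\alpha_p=0$ whenever $g_p(\U)=0$, and put
$\xi_k=\xi_{ij}(\U_{k-1},\widehat\alpha(\U_{k-1}))$. With $g_p$ and $J_{pq}$
evaluated at $\U_{k-1}$, define the model
\[
\phi_k(z)=|g_i+J_{ij}z|+|g_j+J_{ji}z|-|g_i|-|g_j|-2L|z|^2 .
\]
For $\{p,q\}=\{i,j\}$, choose $v_{pq}\in\KK$ with $|v_{pq}|=\|J_{pq}\|$ and
$|J_{pq}v_{pq}|=\|J_{pq}\|^2$. In the real case $J_{pq}z=az$, and $v_{pq}=a$ will
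do. In the complex case $J_{pq}z=az+b\bar z$, and one can take
$v_{pq}=(|a|+|b|)e^{\mathrm i(\arg b-\arg a)/2}$, with $\arg0=0$. The five
\emph{probes} are
\begin{equation}\label{eq:probes}
\frac{\xi_k}{4L},\qquad \pm\frac{v_{ij}}{4L},\qquad \pm\frac{v_{ji}}{4L}.
\end{equation}
The first is a subgradient step. The others detect ascent across a nearby zero
of $g_i$ or $g_j$. The safeguard also uses parameters $\gamma_k$ such that
\begin{equation}\label{eq:gamma}
1\geq\gamma_1\geq\gamma_2\geq\cdots>0,\qquad
\inf_k k^\varepsilon\gamma_k>0\quad\text{for every }\varepsilon>0.
\end{equation}
Examples are $\gamma_k=\gamma_1$ and $\gamma_k=\gamma_1/(1+\log k)$, where
$\gamma_1$ may be arbitrarily small.

\begin{algorithm}[ht]
\caption{Jacobi-Probe algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} any $\U_0\in\UN$, and parameters $\gamma_k$ satisfying \eqref{eq:gamma}.
\FOR{$k=1,2,\ldots$}
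\STATE \textbf{Step I:} Select a pair $(i_k,j_k)$.
\STATE \textbf{Step II:} Produce any candidate $\widehat z_k\in\KK$ with
$|\widehat z_k|\leq\pi/2$. Let $\widehat\Delta_k=h_k(\widehat z_k)-h_k(0)$.
\STATE \textbf{Step III:} Let $z_k^\circ$ maximize $\phi_k$ among the probes \eqref{eq:probes}. Set
\[
z_k=\begin{cases}
\widehat z_k&\text{if }\ \widehat\Delta_k\geq
\max\{\phi_k(z_k^\circ),\ \gamma_kL|\widehat z_k|^2\},\\
z_k^\circ&\text{otherwise.}
\end{cases}
\]
\STATE \textbf{Step IV:} Set $\U_k=\U_{k-1}\G_{i_kj_k}(z_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Apart from $L$ and $\gamma_k$, Step~III depends only on the
$2\times\cdots\times2$ subtensor of the transformed tensor indexed by
$\{i_k,j_k\}$. It can therefore be carried out simultaneously for disjoint pairs,
as in the batched method Jacobi-CyclicB of \cite{LCDU}.

\begin{definition}\label{def:order}
A window of steps $\{k+1,\ldots,k+W\}$ is \emph{complete} if every pair is
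selected in it. It is \emph{$\delta$-dominant} if it contains a step $l$ with
\begin{equation}\label{eq:subg}
\max_{\alpha\in\mathcal S(\U_{l-1})}|\xi_{i_lj_l}(\U_{l-1},\alpha)|
\geq\delta\dist(\bs0,\dR f(\U_{l-1})).
\end{equation}
The order of the pairs is \emph{admissible} if there are $W\geq1$, $\delta>0$ and
integers $k_m\geq0$, with $k_{m+1}\geq k_m+W$ and $k_m=O(m)$, such that each
window $\{k_m+1,\ldots,k_m+W\}$ is complete or $\delta$-dominant.
\end{definition}

\begin{remark}
Hypothesis (H2) is \eqref{eq:subg} at every step, so it gives an admissible order
with $W=1$. Cyclic orders are admissible, even if they are reshuffled after each
sweep. Independent uniformly random pairs give an admissible order almost surely.
Indeed, consecutive disjoint windows of length $n(n-1)/2$ are complete
independently and with a fixed positive probability, so the strong law of large
numbers gives $k_m=O(m)$.
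\end{remark}

\subsection{Convergence analysis}
Write $\Delta_k=f(\U_k)-f(\U_{k-1})$. The safeguard enforces the following
inequalities, whatever the candidate is.

\begin{lemma}\label{lem:safe}
For every $k\geq1$ and $\{p,q\}=\{i_k,j_k\}$,
\begin{align}
\gamma_kL|z_k|^2&\leq\Delta_k,\label{eq:S1}\\
|\xi_k|^2&\leq8L\Delta_k,\label{eq:S2}\\
\|J_{pq}(\U_{k-1})\|^2&\leq8L\bigl(|g_p(\U_{k-1})|+\Delta_k\bigr),\label{eq:S3}\\
\widehat\Delta_k&\leq\Delta_k+\gamma_kL|\widehat z_k|^2.\label{eq:S4}
\end{align}
\end{lemma}

\begin{theorem}[Global convergence of Jacobi-Probe]\label{thm:main}
Run Algorithm~\ref{alg} with an admissible order, for any tensor $\A$, any
$\U_0\in\UN$ and any candidates.
\begin{enumerate}
\item[(i)] We have $\sum_k\|\U_k-\U_{k-1}\|_F<\infty$. The iterates converge to a
critical point $\U_*$, and
\[
\|\U_k-\U_*\|_F=O(k^{-1/R}),\qquad f(\U_*)-f(\U_k)=O(k^{-1-2/R}).
\]
\item[(ii)] If every pair is selected infinitely often, then $\U_*$ is
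directionally stationary.
\item[(iii)] Suppose that every pair is selected infinitely often, that
$\gamma_k\to0$, and that one of the following holds:
\begin{enumerate}
\item[(a)] $\max h_k-h_k(\widehat z_k)\to0$;
\item[(b)] for each pair, every $z\in\KK$ with $|z|\leq\pi/4$ is an accumulation
point of the candidates produced for that pair.
\end{enumerate}
Then $\U_*$ is a pairwise maximizer.
\end{enumerate}
\end{theorem}

The implied constants in (i) may depend on the run. Part (iii) applies in
particular to cyclic sweeps with Jacobi rotations as candidates.

For the next result, let $\mathcal V$ be the real vector space of all forms
\eqref{eq:form} with given $\KK,n,d,r$. If $\KK=\CC$ and $d=2r$, cumulant tensors
give real-valued forms, so we also allow $\mathcal V$ to be the subspace of
real-valued forms. We call this the \emph{Hermitian case}.

\begin{theorem}[Convergence for generic tensors]\label{thm:generic}
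For Lebesgue almost every $P\in\mathcal V$, the following holds for every run of
Algorithm~\ref{alg} whose order is admissible and selects every pair infinitely
often.
\begin{enumerate}
\item[(i)] If $\inf_k\gamma_k>0$, then $\|\U_k-\U_*\|_F=O(\rho^k)$ for some
$\rho\in(0,1)$.
\item[(ii)] If $\gamma_k\to0$ and the candidates are Jacobi rotations, then
$z_k=\widehat z_k$ for all large $k$, and $\|\U_k-\U_*\|_F=O(\rho^k)$ for some
$\rho\in(0,1)$.
\end{enumerate}
\end{theorem}

\section{Estimating the subgradients over a window}\label{sec:window}

The following proposition is the main estimate behind Theorem~\ref{thm:main}. Its
constants do not deteriorate when diagonal entries approach zero or vanish.

\begin{proposition}\label{prop:window}
Consider a window $\{k+1,\ldots,k+W\}$ of Algorithm~\ref{alg}.
\begin{enumerate}
\item[(i)] If it is complete, then every $\bs\zeta\in\dR f(\U_k)$ satisfies
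\[
\|\bs\zeta\|_F^2\leq\frac{43^2n^2WL}{\gamma_{k+W}}\bigl(f(\U_{k+W})-f(\U_k)\bigr).
\]
\item[(ii)] If it contains a step $l$ satisfying \eqref{eq:subg}, then
$\dist(\bs0,\dR f(\U_{l-1}))^2\leq72L\Delta_l/\delta^2$.
\end{enumerate}
\end{proposition}

Put $\tau_l=(\Delta_l/(\gamma_lL))^{1/2}$. By \eqref{eq:S1} and $\gamma_l\leq1$,
\begin{equation}\label{eq:tau}
|z_l|\leq\tau_l,\qquad\Delta_l\leq L\tau_l^2 .
\end{equation}
Let $y_p(\U)=g_p(\U)/|g_p(\U)|^{1/2}$, with $y_p(\U)=0$ if $g_p(\U)=0$. Then
$g_p=|y_p|y_p$, and $y_p(\U)=\alpha_p|y_p(\U)|$ for every
$\alpha\in\mathcal S(\U)$. The function $y_p$ is in general not Lipschitz on
$\UN$, but its increments along the iterates are controlled by $\tau_l$.

\begin{lemma}\label{lem:root}
For all $p$ and $l$, we have $|y_p(\U_l)-y_p(\U_{l-1})|\leq7\sqrt L\,\tau_l$.
\end{lemma}

\begin{proof}
We may assume $p\in\{i_l,j_l\}$, since otherwise $g_p$ does not change. Put
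$x=y_p(\U_{l-1})$, $y=y_p(\U_l)$, $\sigma=|x|+|y|$ and $s=\sqrt L\,\tau_l$.
Expanding both sides verifies the identity
\[
\bigl\langle|x|x-|y|y,\ x-y\bigr\rangle
=\frac\sigma2\Bigl(|x-y|^2+(|x|-|y|)^2\Bigr).
\]
By the Cauchy--Schwarz inequality, it gives the first inequality in
\[
\frac\sigma2|x-y|\leq|g_p(\U_l)-g_p(\U_{l-1})|\leq\sqrt8\,(|x|+s)s+\frac{s^2}2 .
\]
The second follows from \eqref{eq:taylor}, \eqref{eq:S3} and \eqref{eq:tau}.
Suppose that $|x-y|>7s$. Then $\sigma>7s\geq0$. As $|x|\leq\sigma$, the right-hand
side is at most
\[
\Bigl(\sqrt8+\frac{\sqrt8+1/2}{7}\Bigr)\sigma s\leq\frac72\sigma s .
\]
Dividing by $\sigma/2$ gives $|x-y|\leq7s$, a contradiction.
\end{proof}

Consequently, a phase can change substantially only when the derivative that it
multiplies is small.

\begin{lemma}\label{lem:phase}
Let $k<l$, $\alpha\in\mathcal S(\U_k)$, $\alpha'\in\mathcal S(\U_{l-1})$ and
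$\{p,q\}=\{i_l,j_l\}$. Then
\[
|\alpha_p-\alpha'_p|\,\|J_{pq}(\U_{l-1})\|\leq40L\sum_{m=k+1}^{l}\tau_m .
\]
\end{lemma}

\begin{proof}
Let $y=y_p(\U_k)$ and $y'=y_p(\U_{l-1})$. Since
$(\alpha_p-\alpha'_p)|y'|=\alpha_p(|y'|-|y|)+y-y'$, Lemma~\ref{lem:root} gives
\[
|\alpha_p-\alpha'_p|\,|y'|\leq2|y-y'|\leq14\sqrt L\sum_{m=k+1}^{l-1}\tau_m .
\]
By \eqref{eq:S3} and \eqref{eq:tau},
$\|J_{pq}(\U_{l-1})\|\leq\sqrt{8L}\,(|y'|+\sqrt L\,\tau_l)$. Using also
$|\alpha_p-\alpha'_p|\leq2$, we bound the product in the statement by
$\sqrt8L\bigl(14\sum_{m=k+1}^{l-1}\tau_m+2\tau_l\bigr)$. Finally, $14\sqrt8<40$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
(i) Let $T=\sum_{m=k+1}^{k+W}\tau_m$, and write $\bs\zeta=\grad F_\alpha(\U_k)$
with $\alpha\in\mathcal S(\U_k)$. Given $i<j$, take a step $l$ of the window that
selects $(i,j)$, and put $\alpha'=\widehat\alpha(\U_{l-1})$. Then
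\[
\xi_{ij}(\U_k,\alpha)=\xi_l+\sum_{(p,q)\in\{(i,j),(j,i)\}}
\Bigl[\bigl(J_{pq}(\U_k)-J_{pq}(\U_{l-1})\bigr)^*\alpha_p
+J_{pq}(\U_{l-1})^*(\alpha_p-\alpha'_p)\Bigr].
\]
We have $|\xi_l|\leq3LT$ by \eqref{eq:S2} and \eqref{eq:tau}. Each column moves by
at most $T$ during the window, so \eqref{eq:lipJ} bounds the first term in each
bracket by $LT$. Lemma~\ref{lem:phase} bounds the second by $40LT$. Hence
$|\xi_{ij}(\U_k,\alpha)|\leq85LT$, and \eqref{eq:blocks} gives
$\|\bs\zeta\|_F\leq43nLT$. It remains to note that
\[
T^2\leq W\sum_{m=k+1}^{k+W}\tau_m^2
\leq\frac{W}{\gamma_{k+W}L}\bigl(f(\U_{k+W})-f(\U_k)\bigr).
\]

(ii) An element $\alpha\in\mathcal S(\U_{l-1})$ differs from
$\widehat\alpha(\U_{l-1})$ only at indices $p$ with $g_p(\U_{l-1})=0$, and by at
most $1$ there. If such an index satisfies $\{p,q\}=\{i_l,j_l\}$, then
\eqref{eq:S3} gives $\|J_{pq}(\U_{l-1})\|\leq\sqrt{8L\Delta_l}$. Together with
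\eqref{eq:S2}, this bounds the left-hand side of \eqref{eq:subg} by
$3\sqrt{8L\Delta_l}$.
\end{proof}

\section{Stationary points in the generic case}\label{sec:generic}

Call a pairwise maximizer $\U$ \emph{strict} if there is $\lambda>0$ such that
\begin{equation}\label{eq:strict}
f(\U\G_{ij}(z))\leq f(\U)-\lambda\sin^2(2|z|)\qquad\text{for all }i<j,\ z\in\KK .
\end{equation}

\begin{proposition}\label{prop:generic}
Almost every $P\in\mathcal V$ has the following properties.
\begin{enumerate}
\item[(i)] At every directionally stationary point $\U_*$, all $g_p(\U_*)$ are
nonzero, and there is $c>0$ such that $\|\grad f(\U)\|_F^2\geq c|f(\U)-f(\U_*)|$
for $\U$ near $\U_*$.
\item[(ii)] Every pairwise maximizer is strict.
\end{enumerate}
\end{proposition}

We write $f_P$ for the objective defined by $P$. We use standard facts on
semialgebraic sets \cite{BCR}. Projection does not increase dimension; the
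dimension of a set is at most that of its projection plus the largest dimension
of a fiber; and a semialgebraic subset with empty interior of a semialgebraic
manifold has smaller dimension than the manifold.

Conjugating $P$ preserves $f_P$ and exchanges $r$ with $d-r$, so we may assume
$r<d$. Given $\U\in\UN$, use the coordinates $x=\U^\HH\uu$. For $p\neq q$ and
$\kappa\in\KK$, define
\[
B_p(\uu)=\bar x_p^{\,r}x_p^{d-r},\qquad
B_{pq}^\kappa(\uu)=\kappa\,\bar x_p^{\,r}x_p^{d-r-1}x_q .
\]
In the Hermitian case, replace $B_{pq}^\kappa$ by its real part. These forms
belong to $\mathcal V$. Since $d\geq3$, we have, for all $l\neq m$ and $w\in\KK$,
\begin{equation}\label{eq:jets}
\begin{aligned}
B_p(\uu_l)&=\delta_{pl},&\qquad DB_p(\uu_l)[w\uu_m]&=0,\\
B_{pq}^\kappa(\uu_l)&=0,&
DB_{pq}^\kappa(\uu_l)[w\uu_m]&=\delta_{pl}\delta_{qm}\,\kappa w,
\end{aligned}
\end{equation}
with $\Re(\kappa w)$ in place of $\kappa w$ in the Hermitian case.

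\begin{lemma}\label{lem:nonzero}
For almost every $P\in\mathcal V$, all $g_p$ are nonzero at every directionally
stationary point.
\end{lemma}

\begin{proof}
Let $\U$ be directionally stationary with $g_p(\U)=0$. Then $\alpha_p$ ranges
freely over the unit ball of $\KK$, while all terms in \eqref{eq:blocks} vanish.
Hence $J_{pq}(\U)=0$ for all $q\neq p$, and the unit vector $\uu=\uu_p$ satisfies
\begin{equation}\label{eq:singular}
P(\uu)=0,\qquad DP(\uu)[\vv]=0\quad\text{whenever }\uu^\HH\vv=0 .
\end{equation}
These conditions depend only on the line $\KK\uu$. The lines form a semialgebraic
manifold of real dimension $N=(n-1)\dim_\RR\KK$. Fix a line and take $\uu$ as the
first column of a matrix in $\UN$. The forms satisfying \eqref{eq:singular} are a
linear subspace of $\mathcal V$. By \eqref{eq:jets}, it meets the
$(N+1)$-dimensional real span of $B_1$ and the $B_{1q}^\kappa$ only in zero. So
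the pairs $(P,\KK\uu)$ satisfying \eqref{eq:singular} form a semialgebraic set of
dimension at most $\dim\mathcal V-1$. Its projection to $\mathcal V$ is a null set.
\end{proof}

The function $f_P$ descends to the flag manifold $\mathcal F$, which we identify
with the semialgebraic manifold of tuples
$[\U]=(\uu_1\uu_1^\HH,\ldots,\uu_n\uu_n^\HH)$. Let
$\mathcal O\subseteq\mathcal V\times\mathcal F$ be the open set on which all $g_p$
are nonzero. On $\mathcal O$, the objective is jointly smooth in $(P,[\U])$, and
$\mathcal S(\U)$ consists of one vector $\alpha$. Let
$\mathcal Z\subseteq\mathcal O$ be the semialgebraic set on which $[\U]$ is a
critical point of $f_P$.

\begin{lemma}\label{lem:morse}
The set $\mathcal Z$ is a smooth manifold of dimension $\dim\mathcal V$. For
almost every $P$, the Hessian of $f_P$ on $\mathcal F$ is nonsingular at every
$[\U]$ with $(P,[\U])\in\mathcal Z$.
\end{lemma}

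\begin{proof}
Fix $(P,[\U])\in\mathcal O$. The numbers $\xi_{ij}(\U,\alpha)$, $i<j$, are linear
coordinates for the differential $Df_P([\U])$. By \eqref{eq:jets}, adding
$B_{ij}^\kappa$ to $P$ leaves $\alpha$ unchanged, adds $\bar\alpha_i\kappa$ to
$\xi_{ij}$, and leaves the other coordinates unchanged. As $|\alpha_i|=1$, the map
$P\mapsto Df_P([\U])$ is a submersion. Therefore the map
$\mathcal O\to T^*\mathcal F$, $(P,[\U])\mapsto Df_P([\U])$, is transverse to the
zero section. This proves the first assertion. By the parametric transversality
theorem \cite[Ch.~3, Theorem~2.7]{Hirsch}, the map obtained by fixing $P$ is
transverse to the zero section for almost every $P$. This is the second assertion.
\end{proof}

\begin{lemma}\label{lem:strict}
For almost every $P\in\mathcal V$, every pairwise maximizer at which all $g_p$
are nonzero is strict.
\end{lemma}

\begin{proof}
Let $\mathcal B\subseteq\mathcal Z$ be the set where $\U$ is a pairwise maximizer
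of $f_P$ that is not strict. It is well defined, because conjugating $\G_{ij}(z)$
by a diagonal unitary matrix changes only the phase of $z$. It is semialgebraic,
because the matrices $\G_{ij}(z)$ form an algebraic set and $\sin^2(2|z|)$ is a
polynomial in the real and imaginary parts of their entries.

Let $(P,[\U])\in\mathcal B$, $Q=\sum_p\alpha_pB_p\in\mathcal V$ and $t>0$. By
\eqref{eq:jets}, $(P+tQ,[\U])\in\mathcal Z$ and $f_{P+tQ}(\U)=f_P(\U)+nt$. Let
$\V=\U\G_{ij}(z)$, and let $c$ and $s$ be the moduli of $\cos|z|$ and $\sin|z|$.
Since $1-c\geq s^2/2$ and $1-s\geq c^2/2$,
\[
c^d+s^d\leq c^3+s^3=1-c^2(1-c)-s^2(1-s)\leq1-c^2s^2 .
\]
Hence $f_Q(\V)\leq n-2+2(c^d+s^d)\leq n-\frac12\sin^2(2|z|)$, and
\[
f_{P+tQ}(\V)\leq f_P(\V)+tf_Q(\V)\leq f_{P+tQ}(\U)-\frac t2\sin^2(2|z|).
\]
So $(P+tQ,[\U])\notin\mathcal B$ for all $t>0$, and $\mathcal B$ has empty
interior in $\mathcal Z$. By Lemma~\ref{lem:morse},
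$\dim\mathcal B<\dim\mathcal V$. The projection of $\mathcal B$ to $\mathcal V$
is therefore a null set.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Take $P$ outside the null sets of the three lemmas. If $\U_*$ is directionally
stationary, then all $g_p(\U_*)$ are nonzero, and $[\U_*]$ is a nondegenerate
critical point on $\mathcal F$. Near this point, the norm of the gradient is
bounded below by a positive multiple of the distance to $[\U_*]$, and
$|f-f(\U_*)|$ is bounded above by a multiple of the squared distance. The
resulting inequality lifts to $\UN$, because $\UN\to\mathcal F$ is a submersion.
This proves (i). Pairwise maximizers are directionally stationary, so (ii)
follows from Lemmas~\ref{lem:nonzero} and~\ref{lem:strict}.
\end{proof}

\section{Solving the subproblems and comparison with Jacobi-SubG}\label{sec:sub}

\subsection{Candidates for the cumulant objectives}
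Let $\A$ be a fourth-order cumulant tensor, either real or complex with $r=2$. By
\cite[Sec.~4]{LCDU}, up to an additive constant,
\begin{equation}\label{eq:branches}
h_k(z)=2\max\{|\ww^\T\bs\Gamma\ww|,\ |\bs b^\T\ww|\},
\end{equation}
where the real symmetric matrix $\bs\Gamma$ and the real vector $\bs b$ are
explicit in the selected subtensor. Here $\ww=(\cos2z,\sin2z)^\T$ in the real
case, and $\ww=(\cos2\theta,\sin2\theta\cos\varphi,-\sin2\theta\sin\varphi)^\T$
for $z=\theta e^{\mathrm i\varphi}$ in the complex case. If
$\|\bs\Gamma\|_2\geq\|\bs b\|$, a unit eigenvector for an eigenvalue of largest
modulus maximizes \eqref{eq:branches}. Otherwise $\bs b/\|\bs b\|$ does. Choosing
the sign so that $w_1\geq0$ gives a Jacobi rotation; in the real case this is the
solution of \cite{GM}. Thus Theorems~\ref{thm:main}(iii)
and~\ref{thm:generic}(ii) apply with one eigenvalue problem of size at most three
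per step. No oracle for a penalized subproblem is needed.

For arbitrary $d$ and $r$, the functions $h_k$ are uniformly Lipschitz. So
condition (a) of Theorem~\ref{thm:main}(iii) holds if $\widehat z_k$ is the best
point of a finite grid in $\{|z|\leq\pi/4\}$ whose mesh tends to zero. Condition
(b) needs only one trial value per step: fix a dense sequence in
$\{|z|\leq\pi/4\}$, and use its $m$th term at the $m$th visit to each pair.

\subsection{Limits of Jacobi-SubG}
We now show that parts (ii) and (iii) of Theorem~\ref{thm:main} fail for the
algorithm of \cite{LCDU}. We recall the two rules of that algorithm that we need.
If $|\Gamma_{11}|<|b_1|$ in \eqref{eq:branches}, the real fourth-order solver
CG-R4 takes $\ww=\operatorname{sign}(b_1)\bs b/\|\bs b\|$. If a candidate has
positive gain but annihilates a diagonal entry, the refinement step multiplies
its angle by $1-2^{-m}$. Here $m\geq1$ is the least integer for which both entries
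are nonzero and at least half of the gain is retained.

\begin{proposition}\label{prop:example}
Let $\KK=\RR$, $n=2$ and $\beta\geq1$, and let $\A$ be the symmetric tensor with
\[
P(x_1,x_2)=2x_1^2(x_1^2+x_2^2)+4\beta x_1x_2(x_1^2-x_2^2).
\]
Let $\U_0=\G_{12}(\theta_0)$ with $-1/(4\beta)<\theta_0<0$. Then \textup{(H1)}
holds, and Jacobi-SubG with CG-R4 produces $\U_k=\G_{12}(2^{-k}\theta_0)\to\bs I$.
The function $\theta\mapsto f(\G_{12}(\theta))$ is strictly increasing near $0$,
with right derivative $8\beta$ at $0$. Moreover, $f(\bs I)=\max f/(1+\beta)$.
\end{proposition}

\begin{proof}
At $\G_{12}(\theta)$ we have $g_1=1+\beta\sin4\theta+\cos2\theta$ and
$g_2=1+\beta\sin4\theta-\cos2\theta$. Thus
\[
f(\G_{12}(\theta))=2\max\{|1+\beta\sin4\theta|,\ |\cos2\theta|\},
\]
and the subproblem at this point has $\Gamma_{11}=1+\beta\sin4\theta$ and
$\bs b=(\cos2\theta,-\sin2\theta)^\T$. Let $\theta=-t$ with $0<t<1/(4\beta)$. Then
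\[
1>\beta\sin4t\geq8t/\pi>2t^2\geq1-\cos2t .
\]
So $0<\Gamma_{11}<b_1$, both $g_1$ and $g_2$ are nonzero, and $f=2\cos2\theta$.
The candidate therefore has angle $-\theta$ and leads to $\bs I$. Its gain is
$2-2\cos2\theta>0$, and $g_2(\bs I)=0$. The first refinement trial leads to
$\G_{12}(\theta/2)$, where both entries are nonzero. This trial is accepted,
because
\[
2\cos\theta-2\cos2\theta\geq2\cos^2\theta-2\cos2\theta=\tfrac12(2-2\cos2\theta).
\]
Induction gives the formula for $\U_k$. On $[0,\pi/8]$ the objective equals
$2+2\beta\sin4\theta$, which increases from $2$ to the global maximum $2+2\beta$.
The remaining claims follow.
\end{proof}

For $n=2$, a pairwise maximizer is a global maximizer. So under the conditions of
Theorem~\ref{thm:main}(iii), Jacobi-Probe solves this example from every starting
point.

\begin{remark}
In the real third-order case, the limit of Jacobi-SubG need not be critical. The
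solver CG-R3 of \cite{LCDU} maximizes $|g_i\pm g_j|-\tau|\sin\theta|$ over
$|\theta|\leq\pi/2$, with $\tau>0$ fixed. The first term is
$6\|\A\|_F$-Lipschitz in $\theta$, and $|\sin\theta|\geq2|\theta|/\pi$. If
$3\pi\|\A\|_F<\tau$, the only maximizer is $\theta=0$, and the algorithm stays at
its starting point.
\end{remark}

\section{Conclusion}\label{sec:concl}

With a closed-form safeguard, Jacobi-type iterations for \eqref{eq:problem}
converge for all tensors, starting points and subproblem solvers, under cyclic,
random and subgradient-based orders. Letting the safeguard parameter decrease
slowly preserves convergence and, with suitable candidates, gives a limit that no
plane rotation improves. We do not assert that this limit is a local maximizer
on the whole group when $n\geq3$. Nor do we prove convergence of the cyclic method
with no safeguard at all, although for almost every tensor the safeguarded
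iteration follows its update rule after finitely many steps.

\appendix
\section{Proofs for the Jacobi-Probe framework}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
All $g_p$ and $J_{pq}$ are evaluated at $\U_{k-1}$. By \eqref{eq:taylor},
\begin{equation}\label{eq:model}
h_k(z)-h_k(0)\geq\phi_k(z)+L|z|^2\qquad\text{for all }z\in\KK .
\end{equation}
Since $|g_p+w|-|g_p|\geq\langle\widehat\alpha_p,w\rangle$ for all $w\in\KK$, we
have $\phi_k(z)\geq\langle\xi_k,z\rangle-2L|z|^2$. The first probe therefore gives
\begin{equation}\label{eq:probe1}
\phi_k(z_k^\circ)\geq\frac{|\xi_k|^2}{8L}\geq0 .
\end{equation}
Next let $z=v_{pq}/(4L)$. Applying $\frac12(|g+w|+|g-w|)\geq\max\{|g|,|w|\}$ to
both entries in $\phi_k$, we obtain
\begin{equation}\label{eq:probe2}
\phi_k(z_k^\circ)\geq\frac{\phi_k(z)+\phi_k(-z)}2
\geq|J_{pq}z|-|g_p|-2L|z|^2=\frac{\|J_{pq}\|^2}{8L}-|g_p| .
\end{equation}
In both cases of Step~III,
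\[
\Delta_k\geq\max\{\phi_k(z_k^\circ),\ \gamma_kL|z_k|^2\}.
\]
For an accepted candidate, this is the test itself. Otherwise it follows from
\eqref{eq:model}, \eqref{eq:probe1} and $\gamma_k\leq1$. This proves
\eqref{eq:S1}. Together with \eqref{eq:probe1} and \eqref{eq:probe2}, it proves
\eqref{eq:S2} and \eqref{eq:S3}. Finally, an accepted candidate has
$\widehat\Delta_k=\Delta_k$, and a rejected one has
$\widehat\Delta_k<\max\{\Delta_k,\gamma_kL|\widehat z_k|^2\}$. This proves
\eqref{eq:S4}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By \eqref{eq:S1}, the values $f(\U_k)$ are nondecreasing. Let $f_*$ be their
limit and $e_k=f_*-f(\U_k)$. Take $W$, $\delta$ and $k_m$ from
Definition~\ref{def:order}, and put $E_m=e_{k_m+W}$. The windows are disjoint, so
the gain over the $m$th window is at most $E_{m-1}-E_m$. By
Proposition~\ref{prop:window}, there are a constant $C_0$ and indices $l_m$ with
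$k_m\leq l_m<k_m+W$ such that
\begin{equation}\label{eq:relerr}
\dist(\bs0,\dR f(\U_{l_m}))^2\leq\frac{C_0}{\gamma_{k_m+W}}\,(E_{m-1}-E_m).
\end{equation}

Let $\nu=2-2/R>1$. Since $1/(\nu-1)=1+2/(R-2)>1+2/R$, we can fix $\varepsilon>0$
so small that
\[
a:=\frac{1-\varepsilon}{\nu-1}\geq1+\varepsilon+\frac2R .
\]
By \eqref{eq:gamma} and $k_m=O(m)$, we have $1/\gamma_{k_m+W}=O(m^\varepsilon)$.
Combine \eqref{eq:relerr} with Lemma~\ref{lem:loj} and $e_{l_m}\geq E_m$. This
gives $c_1>0$ and $m_0$ such that
\[
E_{m-1}-E_m\geq c_1m^{-\varepsilon}E_m^\nu\qquad(m\geq m_0).
\]
Summing over the indices $m+1,\ldots,2m$ gives
$E_m\geq c_1m(2m)^{-\varepsilon}E_{2m}^\nu$. Put $Y_m=m^aE_m$. Since
$a\nu-(1-\varepsilon)=a$, the last inequality reads $Y_{2m}^\nu\leq C_1Y_m$ with
$C_1=2^{a\nu+\varepsilon}/c_1$. By induction on $t$,
\[
Y_{2^tm_0}\leq\max\{Y_{m_0},\ C_1^{1/(\nu-1)}\}\qquad(t=0,1,2,\ldots).
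\]
As $E_m$ is nonincreasing, $E_m=O(m^{-a})$. As $e_k$ is nonincreasing and
$k_m=O(m)$, also $e_k=O(k^{-a})$. In particular, $e_k=O(k^{-1-2/R})$.

By the Cauchy--Schwarz inequality and \eqref{eq:S1},
\[
\sum_{l=k+1}^{2k}|z_l|\leq\Bigl(\frac{k\,e_k}{\gamma_{2k}L}\Bigr)^{1/2}
=O\bigl(k^{(1+\varepsilon-a)/2}\bigr)=O(k^{-1/R}).
\]
Applying this to $k,2k,4k,\ldots$ and summing gives $\sum_{l>k}|z_l|=O(k^{-1/R})$.
Since $\|\U_l-\U_{l-1}\|_F\leq\sqrt2|z_l|$, the iterates have finite length and
converge to a point $\U_*$ at the stated rate, with $f(\U_*)=f_*$.

The right-hand side of \eqref{eq:relerr} is $O(m^{\varepsilon-a})$. Hence there
are $\alpha^{(m)}\in\mathcal S(\U_{l_m})$ with
$\grad F_{\alpha^{(m)}}(\U_{l_m})\to\bs0$. A subsequence of $\alpha^{(m)}$
converges to some $\alpha\in\mathcal S(\U_*)$, and $\grad F_\alpha(\U_*)=\bs0$.
So $\U_*$ is critical.

(ii) Suppose that $g_p(\U_*)=0$, and let $q\neq p$. Let $k\to\infty$ in
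\eqref{eq:S3} along the steps that select $\{p,q\}$. Since $\Delta_k\to0$, we
obtain $J_{pq}(\U_*)=0$. The entries $\alpha_p$ with $g_p(\U_*)\neq0$ are uniquely
determined. Thus no $\xi_{ij}(\U_*,\alpha)$ depends on the choice of
$\alpha\in\mathcal S(\U_*)$. By (i) and \eqref{eq:blocks}, all of them vanish for
one choice. They therefore vanish for every choice, and $\dR f(\U_*)=\{\bs0\}$.

(iii) Since $\gamma_k\to0$, $\Delta_k\to0$ and $|\widehat z_k|\leq\pi/2$,
inequality \eqref{eq:S4} gives $\limsup_k\widehat\Delta_k\leq0$. Fix $i<j$ and put
$h_*(z)=f(\U_*\G_{ij}(z))$. Along the steps that select $(i,j)$, we have
$h_k\to h_*$ uniformly. In case (a), $\widehat\Delta_k\to\max h_*-h_*(0)$ along
these steps, so $\max h_*=h_*(0)$. In case (b), let $|z|\leq\pi/4$ and pass to a
subsequence of these steps with $\widehat z_k\to z$. Then
$h_*(z)-h_*(0)=\lim\widehat\Delta_k\leq0$. By periodicity, this holds for all
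$z\in\KK$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $P$ have the properties in Proposition~\ref{prop:generic}. By
Theorem~\ref{thm:main}(ii), $\U_*$ is directionally stationary. So all
$g_p(\U_*)$ are nonzero, and $f$ is smooth near $\U_*$.

(i) Combine \eqref{eq:relerr} with Proposition~\ref{prop:generic}(i) and
$\inf_k\gamma_k>0$. There is $c_2>0$ with $E_{m-1}-E_m\geq c_2E_m$ for all large
$m$. Thus $E_m$ decays geometrically, and so does $e_k$, because $k_m=O(m)$. By
\eqref{eq:S1}, $|z_k|^2\leq e_{k-1}/(\gamma_kL)$. Summing the step lengths proves
the claim.

(ii) By Theorem~\ref{thm:main}(iii) and Proposition~\ref{prop:generic}(ii),
$\U_*$ satisfies \eqref{eq:strict} for some $\lambda>0$. Fix a pair, define $h_*$
as above, and consider the steps that select this pair. By \eqref{eq:strict}, the
origin is the only maximizer of $h_*$ in $\{|z|\leq\pi/4\}$, and
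$\nabla^2h_*(0)\preceq-8\lambda\bs I$. Uniform convergence $h_k\to h_*$ gives
$\widehat z_k\to0$. The convergence is also in $C^2$ near the origin. So there is
a fixed ball around $0$ on which $\nabla^2h_k\preceq-2\lambda\bs I$ for all large
$k$. For large $k$, the maximizer $\widehat z_k$ lies in the interior of this
ball, and $\nabla h_k(\widehat z_k)=0$. Taylor's formula at $\widehat z_k$ yields
\[
\widehat\Delta_k\geq\lambda|\widehat z_k|^2 .
\]
Moreover, $\widehat\Delta_k\geq h_k(z_k^\circ)-h_k(0)\geq\phi_k(z_k^\circ)$, by
maximality and \eqref{eq:model}. There are finitely many pairs and
$\gamma_k\to0$, so every candidate is accepted from some step on. These
candidates also pass the test with the constant parameter $\min\{1,\lambda/L\}$.
A tail of the sequence is therefore a run of Algorithm~\ref{alg} with a constant
parameter and an admissible order, and part (i) applies to it.
\end{proof}

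\end{document}
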